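\documentclass[letterpaper,12pt]{article}
\usepackage{natbib} \bibpunct{(}{)}{;}{a}{}{,}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bbO}{\mathbb{O}}
\newcommand{\tti}{{2,\infty}}
\newcommand{\eps}{\varepsilon}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ASE}{\operatorname{ASE}}
\newcommand{\mA}{\mathbf{A}} \newcommand{\mB}{\mathbf{B}}
\newcommand{\mD}{\mathbf{D}} \newcommand{\mE}{\mathbf{E}}
\newcommand{\mG}{\mathbf{G}} \newcommand{\mH}{\mathbf{H}}
\newcommand{\mI}{\mathbf{I}} \newcommand{\mJ}{\mathbf{J}}
\newcommand{\mM}{\mathbf{M}} \newcommand{\mN}{\mathbf{N}}
\newcommand{\mP}{\mathbf{P}} \newcommand{\mQ}{\mathbf{Q}}
\newcommand{\mR}{\mathbf{R}} \newcommand{\mU}{\mathbf{U}}
\newcommand{\mV}{\mathbf{V}} \newcommand{\mX}{\mathbf{X}}
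\newcommand{\mZ}{\mathbf{Z}}
\newcommand{\vu}{\mathbf{u}} \newcommand{\vv}{\mathbf{v}}
\newcommand{\mLambda}{\boldsymbol{\Lambda}}
\newcommand{\Xhat}{\hat{\mathbf{X}}}

\begin{document}

\title{A Short Proof of Uniform Recovery for Spectral Embeddings of Correlation Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A correlation network has one time series at each vertex, and its edge weights are the correlations between these series.
\citet{Levin2026} showed that when the series are low-rank signals plus subgaussian noise, the adjacency spectral embedding recovers the latent positions of all vertices, at an explicit rate in $(\tti)$-norm.
We give a short, elementary proof of this theorem.
Rather than perturbing the correlation matrix, we view the embedding as a projection of the standardized series and compare it with their projection onto the true signal subspace.
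The proof consists of two matrix identities and one standard net argument.
It needs fewer assumptions than the original, and it also gives a sharper bound in which the condition number does not appear.
\end{abstract}

\section{Introduction} \label{sec:intro}

In neuroscience, finance and microbiology, networks are often computed from sequences of measurements, with the correlation between two sequences serving as an edge weight.
A standard first step in analyzing a network is the adjacency spectral embedding \citep[ASE;][]{Sussman2012}, which represents the vertices by the rows of a matrix of scaled leading eigenvectors.
Most theory for the ASE assumes conditionally independent edges \citep[see][]{Athreya2018}.
It therefore does not cover correlation networks, where the noise in a single sequence affects every edge at the corresponding vertex.

\citet{Levin2026} supplied such a theory.
The main theorem of that paper bounds the error of the ASE of a noisy correlation network uniformly over the vertices.
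Its proof, the only one we know of, adapts the analysis used for independent edges.
It controls the difference between the observed and true correlation matrices in several norms, aligns their eigenspaces, and approximately commutes the aligning rotation with the eigenvalue matrices.
This takes eighteen supporting lemmas.

Here we prove the same theorem, restated as Theorem~\ref{thm:levin}, without forming the difference of the two correlation matrices.
The embedding of a vertex is the projection of its standardized series onto an estimated $d$-dimensional subspace.
We compare it with the projection onto the true signal subspace.
Lemma~\ref{lem:oracle} shows that the latter is close to the latent position, and Lemma~\ref{lem:subspace} shows that the two projections nearly agree.
Both lemmas are deterministic and involve only two norms of the noise, which Lemma~\ref{lem:noise} bounds.
Beyond basic linear algebra and the Chernoff bound, we use only the Eckart--Young--Mirsky theorem and the usual bound on the size of a net of the sphere.
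The same three lemmas give the sharper Theorem~\ref{thm:sharp}.

{\bf Notation.}
Let $[n]=\{1,\dots,n\}$, and let $\bbO_d$ be the set of $d\times d$ orthogonal matrices.
The identity and all-ones matrices are $\mI$ and $\mJ$.
Row $i$ of a matrix $\mG$, viewed as a column vector, is $\mG_i$.
The symbol $\|\cdot\|$ means the Euclidean norm for vectors and the spectral norm for matrices, and $\|\mG\|_{\tti}=\max_i\|\mG_i\|$.
We use freely the inequalities $\|\mG\|_{\tti}\le\|\mG\|$ and $\|\mG\mH\|_{\tti}\le\|\mG\|_{\tti}\|\mH\|$.
A mean-zero random variable $\xi$ is $\nu$-subgaussian if $\mathbb{E}\,e^{\theta\xi}\le e^{\nu\theta^2/2}$ for all $\theta\in\R$, in which case the Chernoff bound gives $\Pr[\xi>x]\le e^{-x^2/(2\nu)}$ for $x>0$.
The constant $C$ may change from line to line, but depends only on the constant $c$ in Assumption~\ref{assum:noise}.

\section{Model Setup and Main Results} \label{sec:results}

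We work in the model of \citet{Levin2026}.
Let $n,T\ge2$.
The rows of a fixed matrix $\mZ^\star\in\R^{n\times T}$ are non-constant signals, and we observe $\mZ=\mZ^\star+\mN$, where $\mN$ is noise.
Let $\mM=\mI-\mJ/T$ be the centering projection.\footnote{Equation~(5) of \citet{Levin2026} reads $(\mI-\mJ)/T$, a misprint for this matrix.}
The powers of the true and observed series at vertex $i$ are
\begin{equation*}
\sigma_i^{\star2}=\frac1T\|\mM\mZ^\star_i\|^2
\quad\text{and}\quad
\sigma_i^2=\frac1T\|\mM\mZ_i\|^2 .
\end{equation*}
Define the standardized signals $\mA$, the standardized observations $\mB$ and the scaled noise $\mE$, all in $\R^{n\times T}$, by their rows:
\begin{equation} \label{eq:ABE}
\mA_i=\frac{\mM\mZ^\star_i}{\sqrt T\,\sigma^\star_i},\qquad
\mB_i=\frac{\mM\mZ_i}{\sqrt T\,\sigma_i},\qquad
\mE_i=\frac{\mM\mN_i}{\sqrt T\,\sigma^\star_i}.
\end{equation}
The rows of $\mA$ and $\mB$ are unit vectors, and the true and observed correlation networks have adjacency matrices
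\begin{equation*}
\mR^\star=\mA\mA^\top \quad\text{and}\quad \mR=\mB\mB^\top .
\end{equation*}
With $\mD=\diag(\sigma_1/\sigma_1^\star,\dots,\sigma_n/\sigma_n^\star)$, the model becomes
\begin{equation} \label{eq:model}
\mD\mB=\mA+\mE,\qquad D_{ii}=\|\mA_i+\mE_i\| .
\end{equation}
Since $\|\mA_i\|=1$ and $\|\mE_i\|\le\|\mE\|$,
\begin{equation} \label{eq:Dbound}
\|\mE\|\le\tfrac12
\quad\text{implies}\quad
\tfrac12\le D_{ii}\le\tfrac32 ~\text{ for all } i\in[n].
\end{equation}
In that case every $\sigma_i$ is positive, so $\mB$ and $\mR$ are well defined.

\subsection{Latent positions as projections}

Let $d$ be the rank of $\mR^\star$, let $\lambda^\star_1\ge\dots\ge\lambda^\star_d>0$ be its non-zero eigenvalues, and let $\kappa=\lambda^\star_1/\lambda^\star_d$.
The latent positions and their estimates are the rows of
\begin{equation*}
\mX^\star=\mU^\star(\mLambda^\star)^{1/2}
\quad\text{and}\quad
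\Xhat=\ASE(\mR,d)=\mU\mLambda^{1/2}.
\end{equation*}
Here the diagonal matrices $\mLambda^\star$ and $\mLambda$ hold the $d$ largest eigenvalues of $\mR^\star$ and $\mR$, and $\mU^\star,\mU\in\R^{n\times d}$ hold corresponding orthonormal eigenvectors, with ties broken arbitrarily.

These eigenvectors are leading left singular vectors of $\mA$ and $\mB$.
Let $\mV^\star,\mV\in\R^{T\times d}$ hold matching orthonormal right singular vectors.
Then
\begin{equation} \label{eq:projections}
\mA=\mU^\star(\mLambda^\star)^{1/2}\mV^{\star\top},\qquad
\mX^\star=\mA\mV^\star,\qquad
\Xhat=\mB\mV .
\end{equation}
Our proof passes from $\mA\mV^\star$ to $\mB\mV$ through $\mB\mV^\star$.
We call this matrix the \emph{oracle embedding}, since computing it requires the true signal subspace.

\subsection{Recovering the latent positions}

The two assumptions below are those of \citet{Levin2026}.
The first allows the noise within a series to be dependent across time.

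\begin{assumption} \label{assum:noise}
We have $n\le cT$ for a constant $c$.
The vectors $\mN_1,\dots,\mN_n$ are independent with mean zero, and $\vv^\top\mN_i$ is $\nu_i$-subgaussian for every $i\in[n]$ and every unit vector $\vv\in\R^T$.
\end{assumption}

The second involves the smallest signal-to-noise ratio among the vertices,
\begin{equation*}
\gamma=\min_{i\in[n]}\frac{\sigma_i^{\star2}}{\nu_i}.
\end{equation*}

\begin{assumption} \label{assum:spectrum}
As $T\to\infty$, we have $\lambda^\star_d=\Omega(1)$, $\kappa=o(T)$ and $\kappa\log T=o(\gamma)$.
\end{assumption}

\begin{theorem}[\citealp{Levin2026}, Theorem 1] \label{thm:levin}
Under Assumptions~\ref{assum:noise} and~\ref{assum:spectrum}, with probability $1-O(T^{-2})$,
\begin{equation} \label{eq:levin}
\min_{\mQ\in\bbO_d}\big\|\Xhat-\mX^\star\mQ\big\|_{\tti}
\le C\sqrt{\frac{d\log T}{\gamma\lambda^\star_d}}
\left[1+\kappa\left(\kappa\sqrt{\frac{\log n}{\gamma}}+\sqrt{\frac1T}\right)\|\mR^\star\|_{\tti}\right].
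\end{equation}
\end{theorem}

Our proof uses Assumption~\ref{assum:spectrum} only to ensure that $\gamma$ exceeds a constant, and it yields the following bound at no extra cost.
Both theorems are proved in Appendix~\ref{apx:main}.

\begin{theorem} \label{thm:sharp}
Let Assumption~\ref{assum:noise} hold, and let $\gamma\ge72(c+4)$.
With probability at least $1-(c+1)T^{-2}$, Equation~\eqref{eq:levin} holds, and moreover
\begin{equation} \label{eq:sharp}
\min_{\mQ\in\bbO_d}\big\|\Xhat-\mX^\star\mQ\big\|_{\tti}
\le C\left(\sqrt{\frac{d+\log T}{\gamma T}}+\frac1\gamma+\frac1{\gamma\lambda^\star_d}\right).
\end{equation}
\end{theorem}

\begin{remark}
The original statement of Theorem~\ref{thm:levin} leaves the probability implicit, and its proof works on events of high probability.
Our failure probability is $O(T^{-2})$, hence also $O(n^{-2})$.
Increasing the parameter $t$ in Appendix~\ref{apx:main} gives any other fixed negative power of $T$, with larger constants.
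Random signals independent of the noise are covered by conditioning on them.
\end{remark}

To compare the two bounds, suppose that $d$ and $\kappa$ are bounded.
Since $\mR^\star$ has trace $n$, the eigenvalue $\lambda^\star_d$ is then of order $n$.
Up to logarithmic factors, Equation~\eqref{eq:levin} gives the rate $(\gamma n)^{-1/2}+\gamma^{-1}$, while Equation~\eqref{eq:sharp} gives $(\gamma T)^{-1/2}+\gamma^{-1}$.
These agree when $n$ and $T$ are comparable, and the second can be much smaller for long series.

The individual tools in our proof are classical.
The bound on the part of the signal missed by the estimated subspace, Equation~\eqref{eq:AP} below, is an argument of \citet{McSherry2001}, as presented by \citet[Section~3]{Vu2018}, with the matrix $\mD$ inserted.
Its consequence for the angle between the subspaces is a version of the $\sin\Theta$ theorem of \citet{Wedin1972}.
It is also standard that $\mV^\top\mV^\star$ is orthogonal up to an error quadratic in this angle \citep{Cape2019,Chen2021}, and \citet{Levin2026} uses that fact for $\mU^\top\mU^\star$.

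Closest in method is the work of \citet{Tong2023} on uniform error bounds for PCA denoising, which treats noise with independent entries and does not standardize the observed rows.
They too start from the projection onto the true subspace, and they use the boundedness of the signal rows to turn a subspace bound into a row-wise bound.
They consider bounding the remaining noise term by the length of a noise row times the subspace error.
That bound is too weak for their purposes, because their noise rows can be long, so they use a leave-one-out argument instead.
Row-wise guarantees for PCA under other noise models appear in \citet{Abbe2022}, \citet{Agterberg2022} and \citet{Whiteley2022}.

Our contribution is the observation that the simple bounds suffice for correlation networks.
The rows of $\mE$ have length $O(\gamma^{-1/2})$, so there is no need to decouple them from $\mV$.
Furthermore, standardization multiplies the signal on the left by $\mD^{-1}$.
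This can move its left singular subspace, but it leaves its right singular subspace unchanged.
To control $\mV$, we therefore need to know only that $\mD$ and $\mD^{-1}$ are bounded.

\section{Discussion and Conclusion} \label{sec:discussion}

We have derived the uniform error bound for the ASE of a correlation network from one deterministic inequality, Equation~\eqref{eq:deterministic}.
The distribution of the noise enters only through Lemma~\ref{lem:noise}.
To handle heavier tails or dependence between vertices, it is thus enough to bound $\|\mE\|$ and $\|\mE\mV^\star\|_{\tti}$ in those settings.

Theorem~\ref{thm:sharp} also bears on two questions in Section~4 of \citet{Levin2026}.
The first is whether the dependence on $\kappa$ can be removed, and Equation~\eqref{eq:sharp} shows that it can.
The second is the conjecture that the rate in Equation~\eqref{eq:levin} is minimax optimal up to logarithms and factors of $\kappa$.
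This cannot hold over the whole range allowed by the assumptions.
If $d$ and $\kappa$ are bounded and $\gamma=T=n^2$, that rate is at least of order $n^{-3/2}$, whereas the ASE itself has error $O(n^{-2}\sqrt{\log n})$.
We prove no lower bounds here, and we do not claim that Equation~\eqref{eq:sharp} is the minimax rate.

\appendix

\section{Controlling the Noise} \label{apx:noise}

The proof depends on the noise only through its spectral norm and through the largest component of any of its rows in the signal subspace:
\begin{equation*}
\eps=\|\mE\| \quad\text{and}\quad \eta=\|\mE\mV^\star\|_{\tti}.
\end{equation*}
The standard net argument \citep[Section~4.4]{Vershynin2018} bounds both.

\begin{lemma} \label{lem:noise}
Let Assumption~\ref{assum:noise} hold, and let $t>0$.
With probability at least $1-(n+1)e^{-t}$,
\begin{equation*}
\eps^2\le\frac{18(n+T+t)}{\gamma T}
\quad\text{and}\quad
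\eta^2\le\frac{18(1+d+t)}{\gamma T}.
\end{equation*}
\end{lemma}

\begin{proof}
Put $\tau=1/(\gamma T)$.
For unit vectors $\vu\in\R^n$ and $\vv\in\R^T$, the sum
\begin{equation*}
\vu^\top\mE\vv=\sum_{i=1}^n\frac{u_i\,(\mM\vv)^\top\mN_i}{\sqrt T\,\sigma^\star_i}
\end{equation*}
has independent terms, and $\|\mM\vv\|\le1$.
It is therefore subgaussian with parameter $\sum_i u_i^2\nu_i/(T\sigma_i^{\star2})\le\tau$.
Let $\mG\in\R^{p\times q}$ be either $\mE$ or one row of $\mE\mV^\star$, so that $(p,q)$ is $(n,T)$ or $(1,d)$.
Since $\mV^\star$ maps unit vectors to unit vectors, in either case $\vu^\top\mG\vv$ is $\tau$-subgaussian for all unit $\vu\in\R^p$ and $\vv\in\R^q$.

The unit spheres of $\R^p$ and $\R^q$ have $1/4$-nets with at most $9^p$ and $9^q$ points \citep[Corollary~4.2.13]{Vershynin2018}.
Replacing the leading left and right singular vectors of $\mG$ by their nearest net points changes $\vu^\top\mG\vv$ by at most $\|\mG\|/2$.
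Some pair of net points thus has $\vu^\top\mG\vv\ge\|\mG\|/2$, and so
\begin{equation*}
\Pr\big[\|\mG\|>x\big]\le9^{p+q}\exp\{-x^2/(8\tau)\}.
\end{equation*}
As $\log9<18/8$, this is at most $e^{-t}$ when $x^2=18\tau(p+q+t)$.
A union bound over the $n+1$ choices of $\mG$ finishes the proof.
\end{proof}

\section{Controlling the Two Projections} \label{apx:projections}

The two lemmas in this section are deterministic.
The first compares the oracle embedding with the latent positions.

\begin{lemma} \label{lem:oracle}
If $\eps\le1/2$, then $\|\mB\mV^\star-\mX^\star\|_{\tti}\le3\eta+\eps^2$.
\end{lemma}

\begin{proof}
By Equations~\eqref{eq:model} and~\eqref{eq:projections},
\begin{equation} \label{eq:identity1}
\mB\mV^\star-\mX^\star=(\mI-\mD)\mB\mV^\star+\mE\mV^\star .
\end{equation}
Each $\mA_i$ is a unit vector in the column space of $\mV^\star$, so $|\mA_i^\top\mE_i|\le\|\mV^{\star\top}\mE_i\|\le\eta$.
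Hence
\begin{equation*}
|D_{ii}-1|\le|D_{ii}^2-1|
=\big|2\mA_i^\top\mE_i+\|\mE_i\|^2\big|\le2\eta+\eps^2 .
\end{equation*}
The rows of $\mB\mV^\star$ have norm at most $1$ and those of $\mE\mV^\star$ have norm at most $\eta$, so the claim follows from Equation~\eqref{eq:identity1}.
\end{proof}

The second compares the oracle embedding with the ASE.

\begin{lemma} \label{lem:subspace}
Let $\eps\le1/2$, and put $s=\min\{1,\,4\eps/\sqrt{\lambda^\star_d}\}$.
There is a $\mQ\in\bbO_d$ such that $\|\mB\mV^\star-\Xhat\mQ\|_{\tti}\le s^2+2\eps s$.
\end{lemma}

\begin{proof}
Let $\mP=\mI-\mV\mV^\top$.
By the Eckart--Young--Mirsky theorem, the truncated singular value decomposition $\mB\mV\mV^\top$ is a closest matrix to $\mB$ in spectral norm among those of rank at most $d$.
Since $\mD^{-1}\mA$ has rank $d$, Equations~\eqref{eq:model} and~\eqref{eq:Dbound} give
\begin{align}
\|\mB\mP\|&\le\|\mB-\mD^{-1}\mA\|=\|\mD^{-1}\mE\|\le2\eps, \label{eq:BP}\\
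\|\mA\mP\|&=\|\mD\mB\mP-\mE\mP\|\le\tfrac32\cdot2\eps+\eps=4\eps. \label{eq:AP}
\end{align}
By Equation~\eqref{eq:projections}, $\mV^{\star\top}\mP=(\mLambda^\star)^{-1/2}\mU^{\star\top}\mA\mP$.
Together with the trivial bound $\|\mP\mV^\star\|\le1$, this shows that $\|\mP\mV^\star\|\le s$.

Now let $\mH=\mV^\top\mV^\star\in\R^{d\times d}$.
Since $\mI-\mH^\top\mH=(\mP\mV^\star)^\top(\mP\mV^\star)$, every singular value $h$ of $\mH$ satisfies $0\le1-h\le1-h^2\le s^2$.
Replacing all singular values of $\mH$ by $1$ therefore gives a matrix $\mQ\in\bbO_d$ with $\|\mH-\mQ\|\le s^2$.

Finally, $\mI=\mV\mV^\top+\mP^2$ and $\Xhat=\mB\mV$, so
\begin{equation} \label{eq:identity2}
\mB\mV^\star-\Xhat\mQ=\Xhat(\mH-\mQ)+(\mB\mP)(\mP\mV^\star).
\end{equation}
The rows of $\Xhat$ have norm at most $1$, so the first term has $(\tti)$-norm at most $s^2$.
By Equation~\eqref{eq:BP}, the second has spectral norm, and hence $(\tti)$-norm, at most $2\eps s$.
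\end{proof}

\section{Proof of Main Results} \label{apx:main}

\begin{proof}[Proof of Theorems~\ref{thm:levin} and~\ref{thm:sharp}]
Since $\kappa\ge1$, Assumption~\ref{assum:spectrum} forces $\gamma\to\infty$.
It is therefore enough to prove Theorem~\ref{thm:sharp}.
By Lemma~\ref{lem:noise} with $t=3\log T$, with probability at least $1-(c+1)T^{-2}$,
\begin{equation} \label{eq:event}
\eps^2\le\frac{18(c+4)}{\gamma}\le\frac14
\quad\text{and}\quad
\eta^2\le\frac{54(d+\log T)}{\gamma T}.
\end{equation}
On this event we add the bounds of Lemmas~\ref{lem:oracle} and~\ref{lem:subspace}.
Since $\|\Xhat\mQ-\mX^\star\|_{\tti}=\|\Xhat-\mX^\star\mQ^\top\|_{\tti}$, we obtain
\begin{equation} \label{eq:deterministic}
\min_{\mQ\in\bbO_d}\big\|\Xhat-\mX^\star\mQ\big\|_{\tti}
\le3\eta+(\eps+s)^2\le3\eta+2\eps^2+2s^2 .
\end{equation}
Substituting $s^2\le16\eps^2/\lambda^\star_d$ and Equation~\eqref{eq:event} proves Equation~\eqref{eq:sharp}.

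Substituting instead $s^2\le s\le4\eps/\sqrt{\lambda^\star_d}$ gives
\begin{equation} \label{eq:threeterms}
\min_{\mQ\in\bbO_d}\big\|\Xhat-\mX^\star\mQ\big\|_{\tti}
\le C\left(\frac1{\sqrt{\gamma\lambda^\star_d}}+\frac1\gamma+\sqrt{\frac{d+\log T}{\gamma T}}\right).
\end{equation}
The matrix $(\mR^\star)^2-\lambda^\star_d\mR^\star$ is positive semidefinite, because each eigenvalue of $\mR^\star$ is either zero or at least $\lambda^\star_d$.
Its $i$-th diagonal entry is $\|\mR^\star_i\|^2-\lambda^\star_d$, so $\|\mR^\star\|_{\tti}\ge\sqrt{\lambda^\star_d}$.
As $\kappa\ge1$, the right-hand side of Equation~\eqref{eq:levin}, without its constant, is at least
\begin{equation*}
\sqrt{\frac{d\log T}{\gamma\lambda^\star_d}}
+\frac{\sqrt{d\log T\log n}}{\gamma}
+\sqrt{\frac{d\log T}{\gamma T}} .
\end{equation*}
Because $d\ge1$ and $n,T\ge2$, each of the three terms in parentheses in Equation~\eqref{eq:threeterms} is at most twice the corresponding term here.
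This proves Equation~\eqref{eq:levin}.
\end{proof}

\end{document}
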